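# A short convergence proof for asynchronous iterations with order intervals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the convergence theorem of Miellou, El Baz and Spiteri for asynchronous iterations with order intervals. The theorem concerns the system $a(y)=0$, where $a$ is a continuous surjective $M$-function. The iteration starts from a vector with $a(y^0)\ge 0$, updates every block infinitely often, and eventually discards old data. It decreases to the solution if the approximate block solver is an $a$-supermapping of the first kind, or of the second kind with a uniform constant. The proof has two steps. One inclusion of order intervals shows that the iteration is well defined and monotone. One passage to the limit, in a lower bound for the step length, then handles both kinds of solvers.

**AMS Classifications:** 65 H 10 - 65 Y 05 - 68 Q 10

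**Key Words and Phrases:** Asynchronous iterations, flexible communication, order intervals, $M$-functions, monotone convergence.

## 1. Introduction

In an asynchronous iterative method, each processor updates its own unknowns from whatever data have reached it. The analysis of such methods goes back to the work of Chazan and Miranker [4] on linear systems. Nonlinear problems were treated by contraction arguments by Miellou [11], Baudet [1] and El Tarazi [9], and by means of nested sets by Bertsekas (see [2] and [3]).

Another line of work uses the partial ordering of $R^n$ to produce monotone sequences of iterates. Results of this type were obtained by Miellou [10] and, for the $M$-functions of Rheinboldt [14], by El Baz [5].

Miellou, El Baz and Spiteri [12] extended the monotone theory in two directions. A processor may read any vector in a certain order interval, so that unfinished updates can be communicated. It may also solve its subproblem approximately, by a mapping which need be neither isotone nor continuous. Related results hold for network flow problems (see [8]) and for contracting operators (see [7]); El Baz [6] surveys these developments. The only proof known to us of the full theorem of [12] is the original one. It uses a simultaneous induction on three families of inequalities, followed by two separate limit arguments, one of which requires an auxiliary interleaved sequence.

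The present paper gives a simpler proof of that theorem, that is, of Propositions 6, 7 and 8 of [12], with no additional assumption. There are two simplifications. First, the current iterate and all the vectors that a processor may read next lie in one order interval, on which the residual of that processor is nonnegative. The induction therefore has to carry only the monotonicity of the iterates. Second, for both kinds of solvers the step length dominates a function which is continuous along decreasing sequences and vanishes only where the block residual does. For the second kind, this function is a multiple of the distance to the zero set of the residual. A single inequality then identifies the limit.

We keep from [12] the plan of proving monotonicity first, the comparison of two consecutive reads of a processor, and the use of the comparison mapping for solvers of the first kind. Attaching a private copy of the whole vector to each processor is familiar from the model of Bertsekas [2]. The principle that progress must stay bounded away from zero near a point which is not a solution is classical in optimization (see Polak [13] and Zangwill [15]).

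Section 2 fixes the problem and the notation. Section 3 defines the iteration and proves its monotonicity. The convergence theorem is proved in Section 4. Section 5 contains two examples concerning its hypotheses; they play no part in the proof.

## 2. Problem statement

### 2.1. Notation and assumptions

Vectors are compared componentwise, $\langle u,w\rangle=\{x \mid u\le x\le w\}$ is an order interval, and $\|\cdot\|$ is the maximum norm. We write $u^k\downarrow u$ when $u^0\ge u^1\ge\cdots$ and $u^k\to u$.

Throughout the paper, $a:R^n\to R^n$ is a continuous surjective $M$-function. To be an $M$-function means to be *off-diagonally antitone* and *inverse isotone*:

$$\text{the } \ell\text{-th coordinate of } a \text{ is nonincreasing in the } k\text{-th variable for } k\ne \ell, \tag{2.1}$$

$$a(x)\le a(y) \ \text{ implies } \ x\le y. \tag{2.2}$$

The equation $a(y)=0$ has a solution $\overline y$ by surjectivity, and only one by (2.2). A vector $y$ is an *$a$-supersolution* if $a(y)\ge0$. (Definition 3 of [12] also writes $y\in R^n_+$, but the proofs there use the term in the present sense.)

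### 2.2. Block subproblems

Split $R^n$ into blocks $E_1\times\cdots\times E_\alpha$, with $E_i=R^{n_i}$. From now on subscripts denote blocks, and $(z_i;x)$ is the vector $x$ with its $i$-th block replaced by $z_i$. The sets

$$D_i=\{x \mid a_i(x)\ge0\},\qquad Z_i=\{x \mid a_i(x)=0\}$$

are closed and contain $\overline y$.

The exact block solver $F_i(x)$ is the solution $z_i$ of $a_i(z_i;x)=0$. It exists and is unique because $z_i\mapsto a_i(z_i;x)$ is again a continuous surjective $M$-function [14, Theorem 3.5]. This fact serves only to state the hypotheses of [12]. The proofs use nothing about $F$ except its defining property

$$(F_i(x);x)\in Z_i. \tag{2.3}$$

**Proposition 1.** If $w\in D_i$, $x\le w$ and $x_i=w_i$, then $x\in D_i$.

*Proof:* Go from $w$ to $x$ by lowering the coordinates outside block $i$ one at a time. By (2.1), no coordinate of $a_i$ decreases. $\square$

## 3. Asynchronous iterations with order intervals

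### 3.1. The algorithm

The next two definitions are those of [12], where $G$ is written $F^a$ and $x^p$ is written $\tilde y^p$.

**Definition 1.** An *$a$-supermapping* $G$ is a family of mappings $G_i:D_i\to E_i$, $1\le i\le\alpha$, such that for every $x\in D_i$,

$$G_i(x)\le x_i \quad\text{and}\quad (G_i(x);x)\in D_i, \tag{3.1}$$

$$G_i(x)=x_i \ \text{ only if } \ F_i(x)=x_i. \tag{3.2}$$

For each step $p=0,1,\dots$ we are given the index $s(p)$ of the block to be updated, and integers $\rho_1(p),\dots,\rho_\alpha(p)$ which describe the delays and satisfy

$$0\le\rho_j(p)\le p,\qquad \rho_{s(p)}(p)=p. \tag{3.3}$$

We denote by $y^{\rho(p)}$ the vector whose $j$-th block is $y_j^{\rho_j(p)}$.

**Definition 2.** An *asynchronous iteration with order intervals* starts from an $a$-supersolution $y^0$. At step $p$, processor $i=s(p)$ reads an arbitrary vector $x^p$ such that

$$y^p\le x^p\le y^{\rho(p)}, \tag{3.4}$$

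$$x^p\le x^q, \ \text{ where } q \text{ is the latest step before } p \text{ with } s(q)=i, \tag{3.5}$$

the second condition being void if there is no such step. It then sets

$$y^{p+1}=(G_i(x^p);y^p). \tag{3.6}$$

The iteration is *well defined* if at every step, whatever the earlier choices, some vector satisfies (3.4) and (3.5), and every such vector lies in the domain $D_i$ of $G_i$.

By (3.3) and (3.4), a processor reads its own block exactly:

$$x^p_i=y^p_i \quad\text{for } i=s(p). \tag{3.7}$$

### 3.2. Monotonicity

**Proposition 2.** Let $G$ be an $a$-supermapping and $y^0$ an $a$-supersolution. Then the iteration of Definition 2 is well defined, every $y^p$ is an $a$-supersolution, and $y^p\downarrow y^*$ for some $a$-supersolution $y^*$.

*Proof:* Suppose that the steps before $p$ have been carried out and that $y^0\ge\cdots\ge y^p$. This holds trivially for $p=0$. Fix any block $i$, and let $w$ be the vector with which processor $i$ ended its latest update:

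$$w=\begin{cases}(G_i(x^q);x^q) & \text{if } q \text{ is the latest step before } p \text{ with } s(q)=i,\\ y^0 & \text{if there is no such step.}\end{cases}$$

We have $w\in D_i$, by (3.1) or by the choice of $y^0$. We have $w_i=y_i^p$, because only processor $i$ changes block $i$. We also have $y^p\le w$, because $y^p\le y^q\le x^q$ in the first case and $y^p\le y^0$ in the second. Proposition 1 now gives

$$y^p\in\langle y^p,w\rangle\subset D_i. \tag{3.8}$$

Since $i$ is arbitrary, $a(y^p)\ge0$.

Take $i=s(p)$. The choice $x^p=y^p$ is admissible, since $y^p\le y^{\rho(p)}$ and, if $q$ exists, $y^p\le x^q$. Every admissible $x^p$ lies in $\langle y^p,w\rangle$. Indeed, $x^p\le w$ holds in block $i$ by (3.7). In the other blocks it holds by (3.5) or, if $q$ does not exist, by $x^p\le y^{\rho(p)}\le y^0$. So $x^p\in D_i$ by (3.8), and step $p$ can be carried out. Since $G_i(x^p)\le x_i^p=y_i^p$, we get $y^{p+1}\le y^p$, which completes the induction.

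Finally, $a(y^p)\ge0=a(\overline y)$ gives $y^p\ge\overline y$ by (2.2). The decreasing sequence $y^p$ therefore has a limit $y^*$, and $a(y^*)\ge0$ by continuity. $\square$

## 4. Convergence for the two kinds of $a$-supermappings

### 4.1. A common lower bound for the step length

The following two classes were introduced in [12].

**Definition 3.** An $a$-supermapping $G$ is *of the first kind* if there is an $a$-supermapping $H$ such that, for every $i$,

$$G_i(x)\le H_i(x)\le x_i \quad\text{for } x\in D_i, \tag{4.1}$$

$$H_i(u^k)\downarrow H_i(u) \quad\text{whenever } u^k\downarrow u \text{ in } D_i. \tag{4.2}$$

It is *of the second kind* if there is a constant $\delta>0$ such that, for every $i$,

$$\|x_i-G_i(x)\|\ge\delta\,\|x_i-F_i(x)\| \quad\text{for } x\in D_i. \tag{4.3}$$

**Remark 1.** Using other norms on the spaces $E_i$, or one constant for each block, changes only the value of $\delta$. The constant must, however, be independent of $x$. The wording of Definition 11 of [12] would allow it to depend on $x$, but the proof of Proposition 8 there uses a uniform constant. Example 1 below shows that uniformity cannot be dropped.

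**Definition 4.** A *gauge* for $G$ is a family of functions $\varphi_i:D_i\to[0,\infty)$, $1\le i\le\alpha$, such that

(i) $\varphi_i(x)\le\|x_i-G_i(x)\|$ for $x\in D_i$;

(ii) $\varphi_i(u^k)\to\varphi_i(u)$ whenever $u^k\downarrow u$ in $D_i$;

(iii) $\varphi_i(x)=0$ only if $x\in Z_i$.

**Proposition 3.** Every $a$-supermapping of the first or of the second kind has a gauge.

*Proof:* For the first kind, take

$$\varphi_i(x)=\|x_i-H_i(x)\|.$$

Then (i) follows from (4.1), and (ii) from (4.2). If $\varphi_i(x)=0$, then $F_i(x)=x_i$ by (3.2) applied to $H$, so $x\in Z_i$ by (2.3).

For the second kind, take

$$\varphi_i(x)=\delta\,\operatorname{dist}(x,Z_i).$$

By (2.3), $\operatorname{dist}(x,Z_i)\le\|x_i-F_i(x)\|$, so (i) follows from (4.3). The distance to the nonempty closed set $Z_i$ is continuous and vanishes only on $Z_i$, which gives (ii) and (iii). $\square$

### 4.2. The convergence theorem

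**Theorem 1.** Let $a$ be a continuous surjective $M$-function and $y^0$ an $a$-supersolution. Let $G$ be an $a$-supermapping of the first or of the second kind or, more generally, one which has a gauge. Suppose that, for every $i$,

$$s(p)=i \text{ for infinitely many } p, \qquad \lim_{p\to\infty}\rho_i(p)=\infty. \tag{4.4}$$

Then the iteration of Definition 2 is well defined and $y^p\downarrow\overline y$, the unique solution of $a(y)=0$.

*Proof:* By Proposition 3, $G$ has a gauge $\varphi$ in all cases. By Proposition 2, the iteration is well defined and $y^p\downarrow y^*$, where $y^*$ lies in every $D_i$. By (4.4), both bounds in (3.4) tend to $y^*$, so $x^p\to y^*$.

Fix $i$ and let $p\to\infty$ through the steps with $s(p)=i$. Along these steps the vectors $x^p$ lie in $D_i$, and they decrease by (3.5). Hence (ii), (i), (3.6) and (3.7) give

$$\varphi_i(y^*)=\lim\varphi_i(x^p)\le\lim\|y_i^p-y_i^{p+1}\|=0.$$

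By (iii), $a_i(y^*)=0$. This holds for every $i$, so $y^*=\overline y$. $\square$

**Remark 2.** Proposition 2 contains Proposition 6 of [12], and Theorem 1 contains Propositions 7 and 8 of [12]. As in that paper, the delays and the gaps between updates of a block may be unbounded, and the functions $\rho_i$ need not be monotone.

## 5. Two examples

In both examples $a$ is the identity and $\alpha=1$, so we omit the block index. Thus $D=R^n_+$, $F=0$, $\overline y=0$, and the iteration is $y^{p+1}=G(y^p)$.

**Example 1. The constant $\delta$ must be uniform**

Let $n=1$. Put $G(x)=(x+1)/2$ for $x>1$, and $G(x)=0$ for $0\le x\le1$. Since $0\le G(x)<x$ for $x>0$, this is an $a$-supermapping, and (4.3) holds at each point with some $\delta(x)>0$. But the iterates starting from $y^0=2$ are $y^p=1+2^{-p}$, and their limit is not the solution.

**Example 2. A mapping with a gauge which is of neither kind**

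Let $n=2$ and write $m=\|x\|$. Let $G$ replace the larger coordinate of $x$ (the first, in case of a tie) by $m/(1+m)$ and keep the other. This is an $a$-supermapping. Its step length $m^2/(1+m)$ is itself a gauge, so Theorem 1 applies.

The ratio of the step length to $\|x-F(x)\|=m$ tends to $0$ with $m$, so $G$ is not of the second kind. Suppose that it were of the first kind. By (4.1), $H$ would keep the second coordinate of $(1+1/k,1)$ and the first coordinate of $(1,1+1/k)$. Letting $k\to\infty$ in (4.2) would give $H(1,1)=(1,1)$, contrary to (3.2). Theorem 1 therefore covers strictly more mappings than the two classes of [12] together.
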